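\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\bar{\mathbf{B}}}
\newcommand{\TCl}{\widehat T}
\newcommand{\RA}{\mathcal R^{\mathcal A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\spn}{span}

\title{Classical linearization and local controllability with closed endpoint sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bivas and Minkov proved that an integrably Lipschitz differential inclusion is locally controllable around a closed target if its Clarke linearization is controllable around the Clarke tangent cone to the target. We determine when the Clarke derivative in this test can be replaced by the classical one. For Lipschitz equations that are differentiable along the reference trajectory, the resulting test is valid for all data with a given transversal pair of endpoint cones if and only if one of the cones has nonempty interior or is a hyperplane. For inclusions linearized by convex subcones of the adjacent cone to the graph, it is valid for all data exactly in dimensions $n\le2$, and exactly in dimensions $n\le3$ if the initial state is fixed. As an application, we give an autonomous, Lipschitz, everywhere differentiable vector field in $\R^3$ for which the maximum principle with the classical adjoint equation and Clarke transversality conditions at both endpoints is false.
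\end{abstract}

\section{Introduction}

A first-order test for controllability is only as strong as the derivative on which it is based. The Clarke tangent cone is convex and has a good calculus, but for a graph it can be very small: for a Lipschitz map it records only the directions of strict differentiability. It is therefore natural to ask whether a larger derivative can be used.

Controllability around a closed set was studied through linearized inclusions by Aubin and Frankowska \cite{AF90}. Recently Bivas and Minkov \cite{BM}, building on \cite{BKR} (see also \cite{EM}), obtained such a test for nonautonomous inclusions with arbitrary closed initial and terminal sets. They use Clarke cones both for the dynamics and for the endpoints. For simpler endpoint constraints one may use larger linearizations, given by convex subcones of the adjacent cone to the graph (see \cite{Fr,Tuan}).

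The closest earlier results on combining the two approaches are negative. Bressan \cite{Br} found two closed sets in $\R^4$ that meet at one point only, although a Boltyanskii cone to the first is strongly transversal to the Clarke cone to the second. Sussmann \cite{Su} deduced that the versions of the maximum principle which allow a non-Lipschitz reference field, differentiable along the trajectory, can fail with the Clarke normal cone. The dynamics in \cite{BM} is Lipschitz, so both approaches are available there. To our knowledge, it was not known whether they can be combined under this assumption, nor for which cones. We answer both questions.

Our setting is that of \cite{BM}:
\begin{equation}\label{incl}
\dot x(t)\in F(x(t),t)\ \text{ a.e. on }[0,T],\qquad x(0)\in C .
\end{equation}
Here $F:\R^n\times[0,T]\rightrightarrows\R^n$ has nonempty closed values, is measurable in $t$ and is $l(t)$-Lipschitz in $x$, where $l\in L^1$. The sets $C,M\subset\R^n$ are closed, $\mathcal R(T,C)$ is the reachable set at time $T$, and $\bar x$ is a solution with $\bar x(T)\in M$.

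A \emph{convex linearization} is a family of convex cones $\mathcal A(t)$ contained, for a.e.\ $t$, in the adjacent cone to $\gph F(\cdot,t)$ at $(\bar x(t),\dot{\bar x}(t))$. A \emph{variation} is an absolutely continuous function $v$ with
\[
v(0)\in\TCl_C(\bar x(0)),\qquad (v(t),\dot v(t))\in\mathcal A(t)\ \text{ a.e.}
\]
The endpoints $v(T)$ of the variations form a convex cone $\RA$. We study the implication
\begin{equation}\label{test}
\RA-\TCl_M(\bar x(T))=\R^n\quad\Longrightarrow\quad 0\in\inter\bigl(\mathcal R(T,C)-M\bigr).
\end{equation}
By \cite{BM}, it is true when $\mathcal A(t)$ is the Clarke cone to the graph. The simplest other case is that of a \emph{differentiable equation}: $F=\{f\}$, the map $f(\cdot,t)$ is differentiable at $\bar x(t)$ for a.e.\ $t$, and $\mathcal A(t)=\gph D_xf(\bar x(t),t)$. Then $\RA$ is the image of $\TCl_C(\bar x(0))$ under a linear isomorphism.

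Call a closed convex cone \emph{large} if it has nonempty interior or is a hyperplane. Fix closed convex cones $K,N$ with $K-N=\R^n$, and consider the data with $\RA=K$ and $\TCl_M(\bar x(T))=N$. Our main result, Theorem~\ref{main}, says that
\begin{itemize}
\item \eqref{test} holds for all such differentiable equations if and only if $K$ or $N$ is large;
\item \eqref{test} holds for all such inclusions with a fixed initial state if and only if $\dim K\ge n-1$ or $N$ is large.
\end{itemize}
Consequently, the test of \cite{BM} extends to all convex linearizations exactly for $n\le2$, and exactly for $n\le3$ when the initial state is fixed. The fields in our counterexamples are everywhere differentiable in $x$, have bounded derivative, and vanish along $\bar x=0$ to any prescribed order.

Section~2 collects the properties of tangent cones that we need. Section~3 constructs pairs of surfaces which pass through each other without meeting. Section~4 proves the classification. Section~5 contains the counterexample to the maximum principle in $\R^3$.

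\section{The Clarke tangent cone and the geometry of the endpoint sets}

Let $S\subset\R^n$ be closed, let $x_0\in S$, and let $\B$ be the closed unit ball. A vector $v$ belongs to the contingent cone $T_S(x_0)$ if $\liminf_{s\downarrow0}d(x_0+sv,S)/s=0$, and to the adjacent cone if the limit is zero. It belongs to the Clarke cone $\TCl_S(x_0)$ if $d(x+sv,S)/s\to0$ as $s\downarrow0$ and $S\ni x\to x_0$. All cones contain the origin.

\begin{theorem}[cf. Theorems 6.26, 6.36 and 6.42 in \cite{RW}]\label{facts}
Let $S,S'\subset\R^n$ be closed and contain $0$.
\begin{enumerate}
\item[(a)] $v\in\TCl_S(0)$ if and only if $d(v,T_S(x))\to0$ as $S\ni x\to0$, the value $x=0$ included.
\item[(b)] If $v\in\inter\TCl_S(0)$, then $[0,\delta](v+\delta\B)\subset S$ for some $\delta>0$.
\item[(c)] If $\TCl_S(0)-\TCl_{S'}(0)=\R^n$, then $\TCl_S(0)\cap\TCl_{S'}(0)\subset\TCl_{S\cap S'}(0)$.
\end{enumerate}
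\end{theorem}

\begin{lemma}\label{paths}
Let $k_0,k_+,k_-\in\TCl_S(0)$ and put
\begin{equation}\label{broken}
k(r)=k_0+\max\{r,0\}k_++\max\{-r,0\}k_-,\qquad r\in[-1,1].
\end{equation}
For small $s>0$ there are paths $\gamma_s:[-1,1]\to S$ such that the maps $\gamma_s/s$ have a common Lipschitz constant and converge uniformly to $k$ as $s\downarrow0$.
\end{lemma}

\begin{proof}
Let $v\in\TCl_S(0)$ and $\eps>0$. By definition, there is $\delta>0$ such that every point of $S\cap\delta\B$ is the initial point of polygonal paths on $[0,\delta]$ with arbitrarily small steps, vertices in $S$ and velocities in $v+\eps\B$. The Arzel\`a--Ascoli theorem gives a Lipschitz path in $S$ with velocities in $v+\eps\B$. Starting from $0$, follow $k_0$ in this way for time $s$. From the point reached, follow $k_+$ and, separately, $k_-$ for time $s$. The last two paths, reparametrized, form $\gamma_s$. Finally, let $\eps\to0$ sufficiently slowly as $s\downarrow0$.
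\end{proof}

In the next two lemmas $\TCl_S(0)$ is a hyperplane $H=\{z=0\}$, where $z$ is a linear functional of norm one, and $\Pi$ is the orthogonal projection onto $H$.

\begin{lemma}\label{lift}
For every $\eps\in(0,1)$ there is $\delta>0$ such that for all $m\in S\cap\delta\B$ and $h\in H\cap\delta\B$ there is $m'\in S$ with $\Pi m'=\Pi m+h$ and $|z(m'-m)|\le\eps|h|$.
\end{lemma}

\begin{proof}
By compactness of the unit sphere of $H$, there is $\delta>0$ such that $d(m+h,S)\le\eps|h|/2$ for $m\in S\cap4\delta\B$ and $h\in H\cap\delta\B$. Put $m_0=m$ and $h_j=\Pi m+h-\Pi m_j$, and let $m_{j+1}$ be a point of $S$ nearest to $m_j+h_j$. By induction, $m_j\in4\delta\B$,
\[
|h_{j+1}|\le\tfrac\eps2|h_j|,\qquad |z(m_{j+1}-m_j)|\le\tfrac\eps2|h_j|,\qquad |m_{j+1}-m_j|\le\tfrac32|h_j| .
\]
Take $m'=\lim m_j$.
\end{proof}

We say that a complete metric space $(Z,d)$ has the \emph{descent property} if for all $a\ne a_1$ in $Z$ there are points $a'\neq a$, arbitrarily close to $a$, with
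\[
d(a',a_1)\le d(a,a_1)-\tfrac12d(a,a').
\]

\begin{lemma}\label{cross}
Given $\Lambda\ge1$, the following holds for all sufficiently small $s>0$. If $Z$ has the descent property, $P:Z\to\R^n$ is $\Lambda$-Lipschitz, and $a_\pm\in Z$ satisfy
\[
d(a_-,a_+)\le\Lambda s,\qquad |P(a_-)|\le\Lambda s,\qquad \pm z(P(a_\pm))\ge s,
\]
then $P(Z)\cap S\ne\emptyset$.
\end{lemma}

\begin{proof}
Take $\delta$ from Lemma~\ref{lift} with $\eps=1/(5\Lambda^2)$, and let $5\Lambda^2s\le\delta$. The set
\[
E=\{(a,m)\in Z\times S:\ \Pi m=\Pi P(a),\ z(m)\ge z(P(a))\}
\]
is complete in the metric $d_E=\max\{d(a,a'),|z(m-m')|/(\eps\Lambda)\}$. Lemma~\ref{lift}, applied at the origin, gives $(a_-,m_0)\in E$ with $|z(m_0)|\le\eps\Lambda s$. Put $\Psi(a,m)=d(a,a_+)$. By Ekeland's variational principle, there is $(a,m)\in E$ within distance $3\Lambda s$ of $(a_-,m_0)$ that minimizes $\Psi+\frac13d_E(\cdot,(a,m))$ on $E$.

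We have $|z(m)|\le4\eps\Lambda^2s<s$, so $a\ne a_+$. Also $|P(a)|\le4\Lambda^2s$, so $|m|\le\delta$. Suppose that $z(m)>z(P(a))$. Choose $a'$ by the descent property with $a_1=a_+$, and $m'$ by Lemma~\ref{lift} with $h=\Pi(P(a')-P(a))$. If $a'$ is close enough to $a$, then $(a',m')\in E$. Its distance from $(a,m)$ equals $d(a,a')$, while $\Psi$ has decreased by at least $\frac12d(a,a')$. This contradicts minimality. Hence $m=P(a)$.
\end{proof}

\section{Separation results}

Fix an even function $\chi\in C^\infty(\R,[0,1])$ that equals $1$ on $[-2,2]$ and vanishes outside $(-3,3)$. Put
\[
g(\theta)=\theta^2\chi(\theta),\qquad \mu(\tau)=d(\tau,2\Z),\qquad \beta(\tau)=\sqrt{\tau-2\lfloor\tau/2\rfloor}\in[0,\sqrt2),
\]
and define $\Gamma:\R^2\rightrightarrows\R$ by
\[
\Gamma(\tau,\theta)=
\begin{cases}
\{-2\mu(\tau)\},&\theta<-\beta(\tau),\\
\{-2\mu(\tau),\,\mu(\tau)\},&|\theta|\le\beta(\tau),\\
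\{\mu(\tau)\},&\theta>\beta(\tau).
\end{cases}
\]
The graph of $\Gamma$ consists of two overlapping sheets, which merge when $\tau$ is an even integer. We shall use it together with the graph of $-\Gamma(\tau+1,\theta)$, whose sheets merge at the odd integers. Whichever surface is whole passes between the sheets of the other. At the values of $\tau$ where two sheets have the same height, a sideways motion keeps them apart.

\begin{lemma}\label{gamma}
The graph of $\Gamma$ is closed, and the following hold.
\begin{enumerate}
\item[(a)] For every $c\in\Gamma(\tau_0+g(\theta_0),\theta_0)$ there is $\lambda\in\{-2,1\}$ such that $c=\lambda\mu(\tau_0+g(\theta_0))$ and
\[
\lambda\mu(\tau+g(\theta))\in\Gamma(\tau+g(\theta),\theta)
\]
for all $(\tau,\theta)$ near $(\tau_0,\theta_0)$ with $\tau\ge\tau_0$. If $|\theta_0|\ge2$, the restriction $\tau\ge\tau_0$ is not needed.
\item[(b)] The set $\Gamma(\tau,\theta)+\Gamma(\tau+1,\theta')$ equals $\{1\}$ if $\theta,\theta'\ge2$, and $\{-2\}$ if $\theta,\theta'\le-2$.
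\item[(c)] Let $\tau\in\R$, and let $\chi_1$ be a Lipschitz function equal to $1$ on $[-2,2]$. If $\dot\theta=-8\cos(\pi\tau)\chi_1(\theta)$ on $[0,1]$, then
\[
0\notin\Gamma(\tau,\theta(0))+\Gamma(\tau+1,\theta(1)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Over the strip $2j\le\tau\le2j+2$, the graph is the union of the graph of $-2\mu$ over $\{\theta\le\sqrt{\tau-2j}\}$ and the graph of $\mu$ over $\{\theta\ge-\sqrt{\tau-2j}\}$. This is also true at $\tau=2j+2$, where $\mu=0$. Hence the graph is closed.

(a) Write $\sigma=\tau+g(\theta)$ and $\sigma_0=\tau_0+g(\theta_0)\in[2j,2j+2)$. We treat the sheet $c=-2\mu(\sigma_0)$, $\theta_0\le\beta(\sigma_0)$; the other is symmetric. If $\theta_0<0$ or $0\le\theta_0<\beta(\sigma_0)$, then $\theta\le\beta(\sigma)$ in a whole neighborhood. Otherwise $\theta_0=\beta(\sigma_0)<\sqrt2$, which means that $\tau_0=2j$. At nearby points with $\tau\ge\tau_0$ we then have $2j+\theta^2\le\sigma<2j+2$, and so $|\theta|\le\beta(\sigma)$.

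(b) This follows from $\mu(\tau)+\mu(\tau+1)=1$.

(c) Besides $1$ and $-2$, the sum can contain only two numbers. The first is $1-3\mu(\tau)$, and it occurs only if $\theta(0)<2$ and $\theta(1)>-2$. If it vanishes, then $\cos\pi\tau=\frac12$, so $2-4t$ solves the equation. By uniqueness, $\theta(0)<2$ forces $\theta(1)<-2$, a contradiction. The second is $3\mu(\tau)-2$, and it occurs only if $\theta(0)>-2$ and $\theta(1)<2$. If it vanishes, then $\cos\pi\tau=-\frac12$, and we compare with the solution $-2+4t$.
\end{proof}

\begin{definition}\label{detach}
Let $K,N\subset\R^n$ be closed convex cones with $K-N=\R^n$, and put $V=\spn K$, $W=\spn N$. The pair $(K,N)$ is \emph{detachable} if there are a constant $\Lambda$ and linearly independent linear functionals $y,z$, with $z=y$ on $V$ and $z=0$ on $W$, such that the following holds. For every $\eps>0$ there are $R>0$, a smooth field $f:\R^n\times[0,1]\to\R^n$ and closed sets $C,M$ satisfying
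\begin{enumerate}
\item[(D1)] $|f|\le R$, $\|D_xf\|\le\Lambda$, and $f=0$ where $|y|\ge R$;
\item[(D2)] $C\subset V+R\B$ and $M\subset W+R\B$, and in the region $|y|\ge R$ the sets $C,M$ coincide with $V,W$, respectively;
\item[(D3)] $d(v,T_C(x))\le\eps|v|$ for $x\in C$, $v\in K$, and $d(v,T_M(x))\le\eps|v|$ for $x\in M$, $v\in N$;
\item[(D4)] $\Phi(C)\cap M=\emptyset$, where $\Phi$ is the flow of $f$ from time $0$ to time $1$.
\end{enumerate}
\end{definition}

The essential requirement is that $\Lambda$ does not depend on $\eps$. The property is preserved by linear isomorphisms and by multiplying both cones by $\R^j$. It is also symmetric in $K$ and $N$: exchange $C$ and $M$, and replace $y,z,f(x,t)$ by $-y,\,z-y,\,-f(x,1-t)$.

\begin{lemma}\label{models}
The following pairs are detachable, the first in $\R^3$ with coordinates $(\xi,y,z)$ and the others in $\R^4$ with coordinates $(\xi,u,y,z)$:
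\[
\begin{array}{lll}
\mathrm{(a)}&K=\{z=y,\ \xi\ge0\},&N=\{z=0,\ \xi\ge0\};\\
\mathrm{(b)}&K=\{z=y,\ \xi\ge0\},&N=\{z=0,\ \xi+u\ge0\};\\
\mathrm{(c)}&K=\{z=y,\ \xi=0\},&N=\{z=0,\ \xi+u\ge0\};\\
\mathrm{(d)}&K=\{z=y,\ \xi=0\},&N=\{z=0,\ \xi+u=0\}.
\end{array}
\]
In (c) and (d) one can take $C=K$.
\end{lemma}

\begin{proof}
Let $\eps\in(0,1)$. It is enough to obtain (D3) with $4\eps$ in place of $\eps$.

\emph{Case (b).} We first choose a bounded function $b$ such that $\xi+b$ has almost the same gradient as $\xi+u$ along a curve separating the $(u,y)$-plane. Put
\[
b(u,y)=\chi(\eps y)(\eps y-\cos u)\sin u .
\]
Its gradient is bounded independently of $\eps$. On the curve $\eps y=2\cos u$,
\[
\nabla b=(2\cos^2u-\cos2u,\ \eps\sin u)=(1,\eps\sin u).
\]
Let $\nu(u,y)$ be the signed distance to this curve, positive above it. The curve is smooth and periodic. So we can fix $\rho\in(0,\frac14)$ such that, on $U=\{|\nu|<4\rho\}$, the function $\nu$ is smooth and
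\begin{equation}\label{tube}
|\nabla\nu|=1,\qquad\rho\|D^2\nu\|\le1,\qquad|\nabla b-(1,0)|\le2\eps .
\end{equation}
With $\eta>0$ to be chosen last, put
\[
\theta=\nu/\rho,\qquad \phi(y)=y\bigl(1-\chi(\eps y/2)\bigr),\qquad\zeta(y)=\eta\chi(\eps y/3).
\]
On $U$ we have $|y|\le3/\eps$, so $\phi=0$ and $\zeta=\eta$ there. Moreover, $\phi\nu\ge0$ everywhere, and $\phi$ and $\zeta$ have no common zero. Define the closed sets
\begin{align*}
C&=\bigl\{z-y\in\zeta(y)\,\Gamma\bigl(\xi/\rho+g(\theta),\theta\bigr)\bigr\},\\
M&=\bigl\{-z\in\zeta(y)\,\Gamma\bigl(1+(\xi+b)/\rho+g(\theta),\theta\bigr)\bigr\}
\end{align*}
and the smooth autonomous fields
\begin{align*}
f_1&=\rho g(\theta)\,e_\xi+(\phi(y)-y)\,e_z,\\
f_2&=-8\rho\cos(\pi\xi/\rho)\chi(\theta)\,\nabla\nu,\\
f_3&=-(\rho g(\theta)+b)\,e_\xi .
\end{align*}
Here $e_\xi,e_z$ are coordinate vectors, and $f_2=0$ outside $U$. Let $f=\sum_i\alpha_i(t)f_i$, where $\alpha_i\ge0$ is a fixed smooth function with integral one and support in $(\frac{i-1}3,\frac i3)$. Then $\Phi=\Phi_3\circ\Phi_2\circ\Phi_1$, where $\Phi_i$ is the time-one map of $f_i$. By \eqref{tube}, the derivatives of the $f_i$ are bounded independently of $\eps$ and $\rho$. Thus (D1) and (D2) hold for large $R$.

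To check (D3), let $x\in M$, let $v\in N$ be a unit vector, and put $v'=v+3\eps e_\xi$. If $|\theta|<2$ at $x$, then by \eqref{tube} the derivative of $\xi+b$ along $v'$ is at least $v_\xi+v_u+\eps>0$. Whatever the value of $\theta$, Lemma~\ref{gamma}(a) therefore gives a path $x+sv'+\sigma(s)e_z$, defined for small $s\ge0$, that starts at $x$ and stays in one sheet
\[
-z=\lambda\zeta(y)\,\mu\bigl(1+(\xi+b)/\rho+g(\theta)\bigr)
\]
of $M$. The Lipschitz constant of the right-hand side is proportional to $\eta$. For small $\eta$, independent of $x$ and $v$, we get $|\sigma(s)|\le\eps s$. Hence $d(v,T_M(x))\le4\eps$. The same argument, with $v'=v$, applies to $C$ and $v\in K$.

To check (D4), note that $\Phi_i=\mathrm{id}+f_i$ for $i=1,3$. Therefore
\[
\Phi_1(C)=\{z-\phi\in\zeta\,\Gamma(\xi/\rho,\theta)\},\qquad
\Phi_3^{-1}(M)=\{-z\in\zeta\,\Gamma(\xi/\rho+1,\theta)\}.
\]
Suppose that a trajectory of $f_2$ goes from the first set to the second in time one. Along it $z$ and $\tau=\xi/\rho$ are constant. If $|\theta(0)|<3$, it stays in $U$ and satisfies $\dot\theta=-8\cos(\pi\tau)\chi(\theta)$. Adding the two inclusions gives
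$0\in\Gamma(\tau,\theta(0))+\Gamma(\tau+1,\theta(1))$, contrary to Lemma~\ref{gamma}(c). If $|\theta(0)|\ge3$, the trajectory is constant. Lemma~\ref{gamma}(b) then gives either $\phi+\zeta=0$ with $\phi\ge0$, or $\phi-2\zeta=0$ with $\phi\le0$. Both imply $\phi=\zeta=0$, which is impossible.

\emph{Case (a).} Repeat the construction without the variable $u$, with $b=0$ and $\nu=y$. The last estimate in \eqref{tube} is not needed, since $v_\xi\ge0$ for $v\in N$.

\emph{Case (c).} Keep $M,f_2,f_3$ from case (b), and take $C=K$ and $f_1=(\phi(y)-y)e_z$. Then $\Phi_1(C)=\{\xi=0,\ z=\phi(y)\}$. As $\Gamma(0,\theta)=\{0\}$, this is a subset of the set $\Phi_1(C)$ of case (b). So (D4) still holds.

\emph{Case (d).} We adapt the classical example of an arc-valued map on the disc without fixed points (cf.\ Chapter~1 of \cite{AC}). Use the complex coordinates $q=u+iy$ and $w=\xi+u+iz$, in which $K=\{w=q\}$ and $N=\{w=0\}$. Let $\Theta(0)$ be the unit circle, and for $q\ne0$ put
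\[
\Theta(q)=\Bigl\{-\frac q{|q|}\exp\bigl(i\pi\lambda\chi(2|q|)\bigr):\ \lambda\in[-1,1]\Bigr\}.
\]
This is the whole circle for $|q|\le1$ and the single point $-q/|q|$ for $|q|\ge\frac32$. The graph of $\Theta$ is closed. Through each of its points passes a local selection whose Lipschitz constant is bounded independently of the point: take a constant if $|q|<1$, and fix $\lambda$ if $|q|\ge1$. Put
\[
C=K,\qquad M=\{w\in\eta\chi(|q|/2)\Theta(q)\},
\]
and let the field be $\dot q=0$, $\dot w=-\chi(|q|)q$. Then (D1)--(D3) hold for small $\eta$, and $\Phi(C)=\{w=(1-\chi(|q|))q\}$. For $|q|\le2$ we have $w=0$ on $\Phi(C)$ and $|w|=\eta$ on $M$. For $|q|>2$, a common point would satisfy $(1-\chi(|q|))|q|=-\eta\chi(|q|/2)$. Both sides would then vanish, which is impossible.
\end{proof}

We now insert shrinking copies of these configurations near the origin.

\begin{lemma}\label{glue}
Let $(K,N)$ be detachable and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. There are closed sets $C,M$ containing $0$ and a continuous field $f:\R^n\times[0,1]\to\R^n$, with time-one map $\Phi$, such that
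\begin{enumerate}
\item[(a)] $f$ is everywhere differentiable in $x$, $D_xf$ is bounded, $f(0,t)=0$, $D_xf(0,t)=0$, and $|f(x,t)|\le\omega(|x|)$ for $x\ne0$;
\item[(b)] $K\subset\TCl_C(0)\subset T_C(0)\subset V$ and $N\subset\TCl_M(0)\subset T_M(0)\subset W$;
\item[(c)] $0\notin\inter(\Phi(C)-M)$.
\end{enumerate}
If $C=V$ (respectively $M=W$) for every $\eps$ in Definition~\ref{detach}, the same is true here.
\end{lemma}

\begin{proof}
Since $V+W=\R^n$ and $y,z$ are independent, $y$ vanishes identically on neither $V$ nor $W$. Choose $a\in V$ and $a'\in W$ with $y(a)=y(a')=1$. Choose $c>0$ with $|z(x)-y(x)|\le c\,d(x,V)$ and $|z(x)|\le c\,d(x,W)$ for all $x$.

For $k\ge1$, let $R_k,f_k,C_k,M_k$ correspond to $\eps=1/k$. Put
\[
y_k=2^{-k},\qquad \Sigma_k=\{|y-y_k|<2\delta_k\},\qquad r_k=\delta_k/R_k,
\]
where $0<\delta_k\le y_k^2/(8c+8)$ is so small that $\delta_k\le\omega(|x|)$ on $\Sigma_k$. The slabs $\Sigma_k$ have disjoint closures. Inside $\Sigma_k$ define
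\[
f(x,t)=r_kf_k\Bigl(\frac{x-y_ka}{r_k},t\Bigr),\qquad C=y_ka+r_kC_k,\qquad M=y_ka'+r_kM_k .
\]
Outside the slabs put $f=0$, $C=V$ and $M=W$. By (D1) and (D2), the two prescriptions agree where $\delta_k\le|y-y_k|<2\delta_k$.

The field is smooth off $\{y=0\}$, with $\|D_xf\|\le\Lambda$. In $\Sigma_k$ it satisfies $|f|\le\delta_k\le y^2$. So it is differentiable, with zero derivative, on $\{y=0\}$. This proves (a).

The points of $C\cap\Sigma_k$ are within $\delta_k\le y^2$ of $V$. Hence $C$ is closed and $T_C(0)\subset V$. Let $v\in K$ and $x\in C$. If $x\in\Sigma_k$, then $d(v,T_C(x))\le|v|/k$. If $x$ lies in no slab, then $v\in T_C(x)$. Indeed, for $y(x)\ne0$ the set $C$ equals $V$ near $x$, and for $y(x)=0$ there are arbitrarily small $s>0$ such that $x+sv$ lies in no slab. Theorem~\ref{facts}(a) gives $K\subset\TCl_C(0)$. The same reasoning applies to $M$, which proves (b).

For (c) we show that $y_k(a-a')\notin\Phi(C)-M$. Suppose that $\Phi(x)-m=y_k(a-a')$ with $x\in C$ and $m\in M$. Then
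\[
y(\Phi(x))=y(m),\qquad z(\Phi(x))-z(m)=y_k .
\]
The flow preserves each slab and fixes all other points. If $m$ lies in no slab, then $\Phi(x)=x\in V$ and $m\in W$. This gives $y(m)=y_k$, a contradiction. So $x,\Phi(x),m\in\Sigma_j$ for some $j$. Now $d(\Phi(x),V)\le2\delta_j$ and $d(m,W)\le\delta_j$, whence
\[
|y_k-y_j|\le(3c+2)\delta_j<y_j/2 .
\]
Thus $j=k$, and the equality $(\Phi(x)-y_ka)/r_k=(m-y_ka')/r_k$ contradicts (D4).
\end{proof}

\section{Main results}

Put $L(t)=\int_0^tl(s)\,ds$ and $L=L(T)$. We use Filippov's theorem and its continuous version in the following form. In it, a solution may have any initial point.

\begin{theorem}[cf. Theorem 10.4.1 in \cite{AF} and Theorem 3.1 in \cite{CFRS}]\label{fil}
Let $F$ satisfy the standing assumptions and admit a solution on $[0,T]$.
\begin{enumerate}
\item[(a)] Given a solution $x$, a time $\tau$ and a point $x'_\tau$, there is a solution $x'$ on $[\tau,T]$ with $x'(\tau)=x'_\tau$ and
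$|\dot x'(t)-\dot x(t)|\le l(t)e^{L(t)-L(\tau)}|x'_\tau-x(\tau)|$ a.e.
\item[(b)] Let $a\mapsto y_a$ be a continuous map from a compact metric space to $W^{1,1}$, and let $\eps>0$. There is a continuous map $a\mapsto x_a\in W^{1,1}$ such that each $x_a$ is a solution, $x_a(0)=y_a(0)$, and
\[
\|\dot x_a-\dot y_a\|_1\le\eps+e^L\int_0^Td\bigl(\dot y_a(t),F(y_a(t),t)\bigr)\,dt .
\]
\end{enumerate}
\end{theorem}

We can now state the classification.

\begin{theorem}\label{main}
Let $K,N\subset\R^n$ be closed convex cones with $K-N=\R^n$. Consider the data for which $\RA=K$ and $\TCl_M(\bar x(T))=N$.
\begin{enumerate}
\item The implication \eqref{test} holds for all such differentiable equations, with arbitrary closed $C$ and $M$, if and only if $K$ or $N$ is large.
\item It holds for all such inclusions and convex linearizations, with $C$ a point and $M$ closed, if and only if $\dim K\ge n-1$ or $N$ is large. The same criterion applies if $C$ ranges over all closed convex sets.
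\end{enumerate}
\end{theorem}

We derive the theorem from two propositions, one for each direction. Both give somewhat more than is needed.

\begin{prop}\label{negative}
Let $K,N$ be closed convex cones, neither of them large, with $K-N=\R^n$. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. There are a field $f$ as in Lemma~\ref{glue}(a) and closed sets $C,M$ such that
\[
\TCl_C(0)=T_C(0)=K,\qquad\TCl_M(0)=T_M(0)=N,\qquad0\notin\inter(\Phi(C)-M).
\]
If $\dim K\le n-2$, one can take $C=K$. If $\dim N\le n-2$, one can instead take $M=N$.
\end{prop}

\begin{proof}
If $\dim K\le n-2$, enlarge $K$ to a subspace $K'=\{h_1=0,\ \ell_1=0\}$ of codimension two. Otherwise $K$ is a proper subcone of the hyperplane it spans, and we enlarge it to $K'=\{h_1=0,\ \ell_1\ge0\}$. In both cases $h_1,\ell_1$ are independent linear functionals. Define $N',h_2,\ell_2$ in the same way. Then $K'-N'=\R^n$.

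If $h_1,\ell_1,h_2,\ell_2$ are independent, use the coordinates $\xi=\ell_1$, $u=\ell_2-\ell_1$, $y=h_2-h_1$, $z=h_2$. Up to a factor $\R^{n-4}$, and after exchanging the two cones at the outset if necessary, $(K',N')$ is one of the pairs (b), (c), (d) of Lemma~\ref{models}.

Otherwise there is a nonzero $\ell\in\spn\{h_1,\ell_1\}\cap\spn\{h_2,\ell_2\}$. Each of $\ell(K')$ and $\ell(N')$ is $\{0\}$ or a half-line, and their difference is $\R$. After changing the sign of $\ell$ if necessary, both equal $[0,\infty)$. Thus $K'=\{h_1=0,\ \ell\ge0\}$ and $N'=\{h_2=0,\ \ell\ge0\}$. Since $K'-N'=\R^n$, the functionals $h_1,h_2$ are independent and the relative interiors of $K'$ and $N'$ meet. At a common point $h_1=h_2=0<\ell$, so $h_1,h_2,\ell$ are independent. Up to a factor $\R^{n-3}$, this is pair (a).

In all cases $(K',N')$ is detachable. Lemma~\ref{glue} gives $f$ and sets $C',M'$. With $V=\spn K'$, put $C=C'\cap(K+V^\perp)$. By the choice of $K'$ we have $K'-K=V$, so Theorem~\ref{facts}(c) applies and yields
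\[
K\subset\TCl_C(0)\subset T_C(0)\subset V\cap(K+V^\perp)=K .
\]
Define $M\subset M'$ in the same way. Shrinking the sets preserves Lemma~\ref{glue}(c).

If $\dim K\le n-2$, then $(K',N')$ is pair (c) or (d), so we can take $C'=V$ and obtain $C=K$. The assertion about $M$ follows from the symmetry of Definition~\ref{detach}.
\end{proof}

\begin{prop}\label{positive}
The implication \eqref{test} holds in each of the following cases:
\begin{enumerate}
\item[(i)] $\dim\RA\ge n-1$, and either $C$ is convex, or $\TCl_C(\bar x(0))$ has nonempty interior, or $\dim\TCl_C(\bar x(0))\le1$;
\item[(ii)] $\TCl_M(\bar x(T))$ is large;
\item[(iii)] the system is a differentiable equation and $\TCl_C(\bar x(0))$ is large.
\end{enumerate}
\end{prop}

\begin{proof}
After a time-dependent translation we may assume that $\bar x=0$. Put $K=\RA$ and $N=\TCl_M(0)$, and suppose that $K-N=\R^n$. The relative interiors of $K$ and $N$ then have a common point $k_0$.

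We begin with the usual realization of variations (cf.\ \cite{Tuan}). Let $a\mapsto v_a\in W^{1,1}$ be a continuous family of variations on a compact metric space $\Omega$. Let $c_s:\Omega\to C$ be continuous maps with $c_s(a)/s\to v_a(0)$ uniformly as $s\downarrow0$. We claim that there are solutions $x_{s,a}$, continuous in $a$, with
\begin{equation}\label{realize}
x_{s,a}(0)=c_s(a),\qquad\sup_{a\in\Omega}\|x_{s,a}-sv_a\|_{W^{1,1}}=o(s).
\end{equation}
Indeed, for a variation $v$ the function $s^{-1}d(s\dot v(t),F(sv(t),t))$ tends to zero a.e., and it is bounded by $|\dot v|+l|v|$. So its integral tends to zero. This integral is Lipschitz in $v\in W^{1,1}$ uniformly in $s$, so the convergence is uniform over the family $v_a$. Theorem~\ref{fil}(b), applied to $y_a=c_s(a)+s(v_a-v_a(0))$ with $\eps=s^2$, gives \eqref{realize}.

(i) Let $\Omega\subset K$ be a simplex of dimension $\dim K$ with $k_0$ in its relative interior. Choose variations ending at its vertices and extend affinely, so that $v_a(T)=a$ for $a\in\Omega$. The maps $c_s$ exist under each of the three assumptions. If $C$ is convex, project $sv_a(0)$ onto $C$. If $h\in\inter\TCl_C(0)$, take $c_s(a)=s(v_a(0)+\eps_sh)$; by Theorem~\ref{facts}(b) and compactness, this lies in $C$ if $\eps_s\downarrow0$ slowly enough. If $\dim\TCl_C(0)\le1$, the vectors $v_a(0)$ lie in a segment of this cone containing $0$, and Lemma~\ref{paths} applies.

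If $\dim K=n-1$, choose $k_\pm\in N$ strictly on opposite sides of $\spn K$ and put $J=[-1,1]$. If $\dim K=n$, put $k_\pm=0$ and $J=\{0\}$. Let $k$ be given by \eqref{broken}, and let $\gamma_s$ be the corresponding paths in $M$. The map $G(a,r)=a-k(r)$ is a homeomorphism of $\Omega\times J$ onto a set containing a ball $\delta\B$. It is the uniform limit of the continuous maps
\[
G_s(a,r)=\bigl(x_{s,a}(T)-\gamma_s(r)\bigr)/s .
\]
Once $|G_s-G|\le\delta/2$, Brouwer's theorem shows that the range of $G_s\circ G^{-1}$ contains $\frac\delta2\B$. Hence $\frac{s\delta}2\B\subset\mathcal R(T,C)-M$.

(ii) Suppose first that $N$ has nonempty interior. By \eqref{realize}, with $\Omega$ a point, there are solutions of \eqref{incl} ending at $sk_0+o(s)$. For small $s$ these points lie in $\inter M$ by Theorem~\ref{facts}(b), and the conclusion follows.

Now let $N=\{z=0\}$, where $\|z\|=1$. There are variations $v_\pm$ with $z(v_\pm(T))=\pm2$. Lemma~\ref{paths} gives $\kappa>0$ and $\kappa s$-Lipschitz paths $\gamma_s:[-1,1]\to C$ with $\gamma_s(\pm1)=sv_\pm(0)+o(s)$. By \eqref{realize} there are solutions $x_\pm=sv_\pm+o(s)$ starting at $\gamma_s(\pm1)$. Let $Z$ be the set of pairs $(r,x)$, where $r\in[-1,1]$ and $x$ is a solution with $x(0)=\gamma_s(r)$. It is complete in the metric
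\[
d\bigl((r,x),(r',x')\bigr)=\kappa s|r-r'|+\int_0^Te^{-4L(t)}|\dot x(t)-\dot x'(t)|\,dt .
\]

We verify the descent property for $(r,x)\ne(r_1,x_1)$. If $r\ne r_1$, move $r$ slightly towards $r_1$, to a point $r'$, and put
\[
\tau=0,\qquad x'(0)=\gamma_s(r'),\qquad\sigma=\kappa s|r-r'| .
\]
If $r=r_1$, take $\tau$ slightly larger than the last time up to which $x=x_1$, and put
\[
r'=r,\qquad x'=x_1\text{ on }[0,\tau],\qquad\sigma=\int_0^\tau e^{-4L(t)}|\dot x-\dot x_1|\,dt .
\]
In both cases $\sigma$ is positive and arbitrarily small, and $|x'(\tau)-x(\tau)|\le e^{4L(\tau)}\sigma$. Extend $x'$ to $[\tau,T]$ by Theorem~\ref{fil}(a). Then
\[
\int_\tau^Te^{-4L(t)}|\dot x'-\dot x|\,dt\le\sigma e^{3L(\tau)}\int_\tau^Tl(t)e^{-3L(t)}\,dt\le\frac\sigma3 .
\]
So $(r',x')$ is within $4\sigma/3$ of $(r,x)$, and it is closer to $(r_1,x_1)$ by at least $2\sigma/3$, as required.

For $|w|\le s/2$, apply Lemma~\ref{cross} to $S=M$, $P(r,x)=x(T)-w$ and $a_\pm=(\pm1,x_\pm)$. Its hypotheses hold for small $s$, with $\Lambda$ independent of $s$ and $w$. Hence $\frac s2\B\subset\mathcal R(T,C)-M$.

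(iii) The flow $\Phi$ from time $0$ to time $T$ and its inverse are $e^L$-Lipschitz. Moreover, $\Phi$ is differentiable at $0$, by \eqref{realize} with $\R^n$ in place of $C$. Its derivative $A$ is the invertible fundamental matrix of the linearized equation, and $K=A\TCl_C(0)$. If $\TCl_C(0)$ has nonempty interior, (i) applies.

Let $\TCl_C(0)=\{z=0\}$, where $\|z\|=1$. Choose $k_\pm\in N$ with $z(A^{-1}k_\pm)=\pm2$. Lemma~\ref{paths} gives paths $\gamma_s$ in $M$ with $\gamma_s(\pm1)=sk_\pm+o(s)$. For $|w|\le e^{-L}s/2$, apply Lemma~\ref{cross} to $S=C$, the interval $Z=[-1,1]$ with the metric $s|r-r'|$, and $P(r)=\Phi^{-1}(\gamma_s(r)+w)$. For small $s$ it gives $w\in\Phi(C)-M$ for all such $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Sufficiency follows from Proposition~\ref{positive}, by (ii) and (iii) for the first statement and by (i) and (ii) for the second.

For the data of Proposition~\ref{negative}, the linearization along $\bar x=0$ is $\dot v=0$. So $\RA=K$, and necessity in the first statement follows. For the second, let $\dim K\le n-2$, let $N$ not be large, and use Proposition~\ref{negative} with initial set $K$. On $[0,2]$ define
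\[
F(x,t)=K\ \ (t<1),\qquad F(x,t)=\{f(x,t-1)\}\ \ (t\ge1),
\]
and take the initial set $\{0\}$. Let $\mathcal A(t)$ be the whole adjacent cone, which is $\R^n\times K$ for $t<1$ and $\R^n\times\{0\}$ for $t\ge1$. Then $\RA=K$ and $\mathcal R(2,\{0\})=\Phi(K)$, so \eqref{test} fails.
\end{proof}

\begin{corollary}
The implication \eqref{test} holds for all inclusions, closed endpoint sets and convex linearizations in $\R^n$ if and only if $n\le2$. If $C$ is required to be a point, or to be convex, it holds for all data if and only if $n\le3$.
\end{corollary}

\begin{proof}
Let $n\le3$ and $\RA-N=\R^n$, where $N=\TCl_M(\bar x(T))$. Suppose that $\dim\RA\le n-2$. Then either $N$ has nonempty interior, or $n=3$ and $N$ lies in a plane complementary to the line $\spn\RA$. In the latter case, projection along this line shows that $N$ is the whole plane. So Proposition~\ref{positive}(ii) applies. If $\dim\RA\ge n-1$, Proposition~\ref{positive}(i) applies to convex $C$, and for $n\le2$ to every closed $C$. The counterexamples come from Theorem~\ref{main}, using the pairs (a) and (d) of Lemma~\ref{models} multiplied by $\R^{n-3}$ and $\R^{n-4}$.
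\end{proof}

The second conclusion of \cite{BM} is an error bound: near $\bar x$, the distance from a solution to the set of solutions ending in $M$ is at most a constant times $d(x(T),M)$. For the classical linearization this fails already in the plane. With coordinates $(y,z)$, let $y_k=2^{-k}$ and $\delta_k=y_k^2/12$, and take
\[
C=\{z=y\},\qquad M=\bigl\{z\in\{0,y_1,y_2,\dots\}\bigr\},
\]
\[
\dot y=0,\qquad\dot z=-\sum_{k\ge1}(y-y_k)\chi\Bigl(\frac{y-y_k}{\delta_k}\Bigr),\qquad T=1 .
\]
The field is Lipschitz with zero derivative at $0$, and the two Clarke cones are distinct lines. Put $y_k^*=y_k+\delta_k\max\chi^{-1}(1)$. For small $s>0$, the solution with $y=y_k^*+s$ is at distance at least $s$, in the uniform norm, from all solutions ending in $M$. Yet its endpoint is at distance $o(s)$ from $M$.

\section{Application to the maximum principle}

Consider the problem
\begin{equation}\label{mayer}
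\text{minimize }\varphi(x(1))\quad\text{subject to}\quad\dot x=f(x),\ \ x(0)\in C,\ \ x(1)\in M .
\end{equation}
Let $N_S$ denote the Clarke normal cone, that is, the polar of $\TCl_S$. With the classical adjoint equation, the maximum principle for a minimizer $\bar x$ would assert that there are $\lambda\ge0$ and an arc $p$, not both zero, with
\begin{equation}\label{pmp}
\begin{gathered}
-\dot p=Df(\bar x)^*p,\qquad p(0)\in N_C(\bar x(0)),\\
-p(1)\in\lambda\nabla\varphi(\bar x(1))+N_M(\bar x(1)).
\end{gathered}
\end{equation}
In Clarke's principle the generalized Jacobian stands in place of $Df$. The next theorem shows that it cannot be replaced by $Df$, even when $f$ is both Lipschitz and everywhere differentiable. Compared with \cite{Br,Su}, the example has Lipschitz dynamics and lies in dimension three; it uses two nonconvex endpoint sets.

\begin{theorem}
There are a Lipschitz, everywhere differentiable field $f:\R^3\to\R^3$, compact sets $C,M\subset\R^3$ and a linear function $\varphi$ such that $\bar x=0$ is the only admissible trajectory of \eqref{mayer}, while \eqref{pmp} holds only for $\lambda=0$ and $p=0$.
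\end{theorem}

\begin{proof}
Write $x=(\xi,y,z)$. For $\xi>0$ put
\[
\tau=-1/\xi,\qquad\theta=y/\xi^2,\qquad\alpha=-8\xi^2\cos(\pi/\xi),
\]
and define
\[
f(x)=\chi(\xi)\,\chi(\theta/6)\,\bigl(0,\ \alpha,\ \alpha/2-y\bigr)\ \ (\xi>0),\qquad f(x)=0\ \ (\xi\le0).
\]
This field is smooth off the $z$-axis. Where it is nonzero we have $0<\xi<3$ and $|y|\le18\xi^2$. In that region $\alpha$ and $y$ are $O(\xi^2)$, while $\alpha'=O(1)$ and $\nabla\theta=O(\xi^{-2})$. So $Df$ is bounded and $f=O(\xi^2)$. Consequently $f$ is Lipschitz and everywhere differentiable, with $f(0)=0$ and $Df(0)=0$.

With $\Delta=\{x:\ 0<\xi\le1,\ |y|\le\xi/4\}$, define the compact sets
\begin{align*}
C&=\{0\}\cup\{x\in\Delta:\ z-y\in\xi^3\Gamma(\tau,\theta)\},\\
M&=\{0\}\cup\{x\in\Delta:\ -z\in\xi^3\Gamma(\tau+1,\theta)\}.
\end{align*}
Their contingent cones at $0$ are
\[
K=\{z=y,\ |y|\le\xi/4\},\qquad N=\{z=0,\ |y|\le\xi/4\}.
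\]
These are also the Clarke cones. Indeed, the two sheets of $C$ are defined where $y\le B(\xi)$ and where $y\ge-B(\xi)$, with $B(\xi)=\xi^2\beta(-1/\xi)$. The right derivative of $B$, possibly infinite, is everywhere at least $1/(2\sqrt2)>\frac14$. So from every point with $0<\xi<1$ one can move within the same sheet, with $(\xi,y)$-velocity $(1,v_y)$, whenever $|v_y|\le\frac14$. The function $\xi^3\mu(-1/\xi)$ has local Lipschitz constant $O(\xi)$. Theorem~\ref{facts}(a) now gives $\TCl_C(0)=K$. In the same way $\TCl_M(0)=N$.

Suppose that a trajectory goes from $(\xi,y_0,z_0)\in C\setminus\{0\}$ to $(\xi,y_1,z_1)\in M$. Along it $\xi\in(0,1]$ is constant and $\dot\theta=-8\cos(\pi\tau)\chi(\theta/6)$. Put $k(t)=\int_0^t\chi(\theta(s)/6)\,ds$ and $\kappa=k(1)\in[0,1]$. Then $y(t)=y_0+\alpha k(t)$, and
\[
z_1=z_0+\int_0^\kappa\Bigl(\frac\alpha2-y_0-\alpha k\Bigr)dk=z_0-y_0+(1-\kappa)\frac{y_0+y_1}2 .
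\]
Adding the inclusions that define $C$ and $M$, we obtain
\begin{equation}\label{last}
-(1-\kappa)\frac{y_0+y_1}2\in\xi^3\bigl(\Gamma(\tau,\theta(0))+\Gamma(\tau+1,\theta(1))\bigr).
\end{equation}
If $\kappa=1$, this contradicts Lemma~\ref{gamma}(c). If $\kappa<1$, then $|\theta(t)|>12$ for some $t$. Since $|\dot\theta|\le8$, the numbers $\theta(0),\theta(1)$ are both greater than $4$ or both less than $-4$. By Lemma~\ref{gamma}(b), the two sides of \eqref{last} then have opposite signs. Thus $\bar x=0$ is the only admissible trajectory.

Take $\varphi(x)=-\xi$ and suppose that \eqref{pmp} holds. Then $p$ is constant, $p\in K^\circ$ and $\lambda e_\xi-p\in N^\circ$. Pairing both with $e_\xi\in K\cap N$ gives $\lambda\le\langle p,e_\xi\rangle\le0$, so $\lambda=0$. Now $p$ is nonpositive on $K-N=\R^3$, and therefore $p=0$.
\end{proof}

\end{document}
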